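# Sharp Stability Thresholds for Parameter Updates in Limited-Memory Sampled Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how freely the regularization parameter may be changed while `slimTik`, the limited-memory sampled Tikhonov method, is running. If no previous data block is stored, or if all of them are, then noise amplification stays bounded for every parameter sequence in a compact subinterval of $(0,\infty)$. We show that this fails for every finite memory $r\ge1$. For one pass through a data stream with a periodic parameter sequence, some forward model amplifies noise exponentially if and only if one of finitely many tridiagonal matrices of order $r+1$ has an eigenvalue above one. This gives two sharp worst-case thresholds for exponential amplification: an increase of the parameter by the factor $\sec^2(\pi/(r+2))$ per iteration, and a ratio of $1+(r+2)/\lfloor (r+1)^2/4\rfloor$ between its largest and smallest values. For a suitable two-valued sequence, the instability also occurs almost surely with large blocks of independent isotropic rows, when the dimension is between $r+1$ and $2r+1$ times the block size. For $r\ge2$ and a wide enough search interval, we construct problems on which the sampled discrepancy principle, UPRE and GCV select unstable sequences while the sampled residuals stay bounded. Finally, we give a safeguard that restores stability for every selection method.

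## 1. Introduction

Row-access methods are used for linear inverse problems whose data are too large to store or arrive over time. A good regularization parameter is rarely known when such a computation starts, so one would like to revise it along the way. The sampled Tikhonov method `sTik` of Slagel, Chung, Chung, Kozak and Tenorio [9] makes this possible. Whatever parameters were used earlier, its current iterate is the Tikhonov solution for the current parameter and the data seen so far.

Because `sTik` retains the curvature of all previous blocks, the large experiments in [9] use a variant, `slimTik`, that keeps only the last $r$ blocks and updates the parameter in the same way. The same combination underlies the training method `slimTrain` [8]. The convergence analysis in [2] treats $r=0$ with fixed damping and leaves updated parameters to future work.

We consider a question that comes before convergence and that, to our knowledge, has not been raised: *which parameter updates leave `slimTik` stable with respect to the data?* One might expect that all of them do, as long as the parameter stays away from zero and infinity. This is true for $r=0$ and for unlimited memory, but it is false for every memory in between.

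**Problem Formulation.** At iteration $k$ we receive a block $A_k\in\mathbb R^{\ell\times n}$ and data $b_k=A_kx_{\rm true}+\epsilon_k$. Let $H_k=A_k^\top A_k$, with $A_k=0$ for $k\le0$, and let $L$ have full column rank. The `slimTik` iterates with memory $r$ are

$$
x_k=x_{k-1}-B_k\big(A_k^\top(A_kx_{k-1}-b_k)+\Lambda_kL^\top Lx_{k-1}\big),\qquad B_k=\Big(\lambda_kL^\top L+\sum_{i=k-r}^kH_i\Big)^{-1},
$$

where $\lambda_k=\Lambda_1+\dots+\Lambda_k$ and $\lambda_0=0$. As in [8, 9], we only require $\lambda_k>0$ for $k\ge1$. The increments may be negative, and within one pass this is the only way to lower a parameter that was set too high. An equivalent form of the iteration is

$$
\Big(\lambda_kL^\top L+\sum_{i=k-r}^kH_i\Big)x_k=\Big(\lambda_{k-1}L^\top L+\sum_{i=k-r}^{k-1}H_i\Big)x_{k-1}+A_k^\top b_k. \tag{1}
$$

The case $r=0$ is the sampled block Kaczmarz method `sbK`, and $r=\infty$ is `sTik`.

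The iterates do not depend on $x_0$. For a given parameter sequence we therefore have $x_k=X_kb_{1:k}$ for a matrix $X_k$, where $b_{1:k}$ stacks $b_1,\dots,b_k$. We define the *noise amplification* in one pass through $k$ blocks as

$$
\Gamma_k=\|LX_k\|.
$$

All norms are 2-norms. For `sTik`, the usual Tikhonov estimate gives $\Gamma_k\le1/(2\sqrt{\lambda_k})$. We call a parameter sequence *bounded* if $\lambda_k\in[\lambda_-,\lambda_+]$ for all $k\ge1$, where $0<\lambda_-\le\lambda_+<\infty$.

Growth of $\Gamma_k$ is seen with ordinary noise. Suppose that the noise is $\mathcal N(0,\sigma^2I)$ and independent of the blocks. The component of $Lx_k$ along the leading left singular vector of $LX_k$ is then normal with variance $\sigma^2\Gamma_k^2$. By the Borel–Cantelli lemma, almost surely $\|Lx_k\|\ge\sigma\Gamma_k/k^2$ for all large $k$, whatever $x_{\rm true}$ is.

**Overview and Outline.** Our main contribution is a stability criterion that involves only the parameters and, for periodic sequences, is necessary and sufficient to exclude exponential amplification on all problems. In Section 2 we state this criterion, derive the sharp thresholds, and treat random rows. We also discuss earlier work and give a two-dimensional illustration. In Section 3 we show that the sampled selection methods of [9] can produce unstable sequences, and we describe a safeguard. Conclusions are given in Section 4, and the proofs are in the appendices.

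## 2. Stability of limited-memory iterations with parameter updates

For positive numbers $\mu_0,\dots,\mu_r$, let $J(\mu_0,\dots,\mu_r)$ be the symmetric tridiagonal matrix of order $r+1$ with zero diagonal and off-diagonal entries

$$
\tfrac12\sqrt{\mu_1/\mu_0},\ \dots,\ \tfrac12\sqrt{\mu_r/\mu_{r-1}}.
$$

For a positive sequence $\{\mu_k\}_{k\ge1}$, let $\nu\{\mu_k\}$ be the supremum over $i\ge1$ of the largest eigenvalue of $J(\mu_i,\dots,\mu_{i+r})$. For $r=0$ it is zero. For a constant sequence it equals

$$
c_r=\cos\frac{\pi}{r+2}.
$$

The largest eigenvalue of a nonnegative matrix is monotone in the entries. Hence

$$
\mu_k\le\rho\mu_{k-1}\ \text{ for all }k\ge2\quad\Longrightarrow\quad\nu\{\mu_k\}\le\sqrt\rho\,c_r. \tag{2}
$$

We begin with an upper bound for arbitrary blocks. The theorems of this section are proved in Appendix A.

**Theorem 2.1.** *Let $r\ge0$, and let $\{\omega_k\}$ be positive and nonincreasing with $\nu=\nu\{\omega_k\lambda_k\}<1$. Then, for all blocks, all data and all $K\ge1$,*

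$$
\omega_K\lambda_K^2\|Lx_K\|^2\le\frac1{2(1-\nu)}\sum_{i=1}^K\omega_i\lambda_i\|b_i\|^2 .
$$

The inequality holds along each individual run. Thus the parameters may depend on the data, and blocks may be repeated.

The choice $\omega_k=1$ shows that `sbK` is stable for every bounded sequence. The choice $\omega_k=1/\lambda_k$ shows that nondecreasing sequences are stable for every $r$. Finally, $\omega_k=g^{-2k}$ divides each matrix $J$ by $g$. For a bounded sequence with $\nu=\nu\{\lambda_k\}$, this gives

$$
\Gamma_k^2\le\frac{\lambda_+}{2\lambda_-^2}\,\frac{g^{2k-1}}{g-\nu}\qquad\text{whenever }g\ge1\text{ and }g>\nu. \tag{3}
$$

### 2.1. Periodic parameter sequences

Next we show that $\nu=1$ is the exact boundary for exponential amplification.

**Theorem 2.2.** *Let $r\ge1$, let $\{\lambda_k\}_{k\ge1}$ be positive and periodic, and let $\nu=\nu\{\lambda_k\}$.*

(i) *If $\nu<1$, then $\Gamma_k=O(1)$. If $\nu=1$, then $\Gamma_k=O(\sqrt k)$. The constants do not depend on $n$, $\ell$, $L$ or the blocks.*

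(ii) *If $\nu>1$, then there are $c>0$, $g>1$ and an eventually periodic sequence of blocks $A_k\in\mathbb R^{2\times(r+2)}$ such that, with $L=I$, we have $\Gamma_k\ge cg^k$ for all $k\ge1$.*

Notice that $\nu$ is made large by *increases* of the parameter. A periodic sequence may drop by any factor in a single step and remain stable, provided that it climbs back slowly.

### 2.2. Sharp thresholds

Two natural ways to restrict the updates are to limit the growth per iteration and to limit the range. For $r\ge1$ define

$$
\rho_r=\sec^2\frac{\pi}{r+2},\qquad\kappa_r=1+\frac{r+2}{\lfloor(r+1)^2/4\rfloor}.
$$

**Theorem 2.3.** *Let $r\ge1$.*

(i) *Let $\rho\ge1$. Over all problems and all bounded sequences with $\lambda_k\le\rho\lambda_{k-1}$ for $k\ge2$,*

$$
\sup\ \limsup_{k\to\infty}\Gamma_k^{1/k}=\max\Big\{1,\ \sqrt\rho\,\cos\frac\pi{r+2}\Big\}.
$$

*In particular, exponential amplification is possible if and only if $\rho>\rho_r$. If $\rho<\rho_r$, then $\Gamma_k^2\le\lambda_+/\big(2\lambda_-^2(1-\sqrt\rho\,c_r)\big)$.*

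(ii) *Let $\kappa=\lambda_+/\lambda_-$. Uniformly over all problems and all sequences in $[\lambda_-,\lambda_+]$, we have $\Gamma_k=O(1)$ if $\kappa<\kappa_r$, and $\Gamma_k=O(\sqrt k)$ if $\kappa=\kappa_r$. If $\kappa>\kappa_r$, then the conclusion of Theorem 2.2(ii) holds for a periodic sequence with values in $\{\lambda_-,\lambda_+\}$.*

Some values of the thresholds are as follows.

| $r$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| $\rho_r$ | 4 | 2 | 1.527… | 4/3 | 1.071… |
| $\kappa_r$ | 4 | 3 | 9/4 | 2 | 7/5 |

The super-resolution experiment in [9] uses $r=2$. For this memory, exponential amplification is excluded if a bounded sequence at most doubles in each step, or if it stays within a factor of three. Neither number can be increased. As $r\to\infty$ we have $\rho_r-1\sim\pi^2/r^2$ and $\kappa_r-1\sim4/r$. Thus a longer memory tolerates less variation, although unlimited memory tolerates any.

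### 2.3. Random rows

The blocks in Theorem 2.2 are designed for the parameter sequence. When the parameter varies widely, no such design is needed.

**Theorem 2.4.** *Let $r\ge1$, $r+1<d<2r+1$, $n=\lfloor d\ell\rfloor$ and $L=I$. Let the rows of all blocks be independent and uniformly distributed on the unit sphere of $\mathbb R^n$. For every sufficiently large $\ell$ there is a deterministic two-valued parameter sequence of period $r+1$ such that*

$$
\liminf_{k\to\infty}\Gamma_k^{1/k}>1\quad\text{almost surely.}
$$

Here the number of stored rows is comparable to $n$. However, the iterates stay in the span of the rows, so $n$ may be the dimension of a subspace in a much larger problem. Since the blocks are independent and identically distributed, shuffling them does not change the distribution of a pass.

### 2.4. Connections to recursive least squares methods

Energy inequalities of the kind in Theorem 2.1 are classical for adaptive filters without memory; see Hassibi, Sayed and Kailath [4]. Recursive least squares with full memory and a varying penalty computes exact minimizers, as `sTik` does [6].

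Lai and Bernstein [5] give sufficient conditions for the stability of recursive least squares when a positive semidefinite matrix is removed from the curvature at each step. If all $\Lambda_k\ge0$, then (1) has this form, because $\sqrt{\Lambda_k}L$ can be regarded as additional rows with zero data. We therefore claim no novelty for the stability of nondecreasing sequences. This interpretation is lost when $\Lambda_k<0$. Ali, Hoagg, Mossberg and Bernstein [1] study a sliding window with variable regularization, but their iteration refits all data in the window and differs from (1).

Limits on the logarithmic variation of a gain, obtained with exponential weights, go back at least to the feedback stability theory of Freedman and Zames [3]. Our weights $\omega_k$ follow that idea. To our knowledge, the criterion for (1), the matching lower bounds and the resulting thresholds are new.

### 2.5. An Illustration

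Let $L=I$ and $z_k=(\lambda_kI+\sum_{i=k-r+1}^kH_i)x_k$. Then (1) becomes

$$
z_k=Z_k(z_{k-1}+A_k^\top b_k),\qquad Z_k=I-H_{k-r}B_k,\qquad z_0=0. \tag{4}
$$

Take $r=1$, $n=2$ and the single rows $A_1=[1,\ 0]$, $A_2=[2,\ 1]$ and $A_{k+2}=A_kR^\top$, where $R$ is the counterclockwise rotation by $90^\circ$. Let $\lambda_k=100$ for odd $k$ and $\lambda_k=1/100$ for even $k$. Let $b_1=1$, and let all other data be zero. Then

$$
Z_2=\frac1{10601}\begin{bmatrix}501&20000\\0&10601\end{bmatrix},\qquad Z_3=\frac1{10604}\begin{bmatrix}10200&-200\\-202&10504\end{bmatrix}.
$$

By rotational symmetry, $z_{2j+1}=R^j\Psi^je_1$ with $\Psi=R^\top Z_3Z_2$. The eigenvalues of $\Psi$ are approximately $-1.771$ and $-0.025$, and the component of $e_1$ in the dominant eigendirection has norm approximately $0.0296$. This gives $\|x_{101}\|>7\cdot10^8$. With the same data and parameters, the `sTik` iterate has norm at most $0.05$. By Theorem 2.1, the `sbK` iterate has norm less than $0.08$.

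## 3. Stability of sampled parameter selection methods

So far the unstable sequences were prescribed. We now ask whether the selection methods of [9] avoid them.

Let $x_k(\lambda)$ and $B_k(\lambda)$ be obtained by using a trial value $\lambda$ in place of $\lambda_k$, with the earlier iterations held fixed. Define

$$
R_k(\lambda)=\|A_kx_k(\lambda)-b_k\|^2,\qquad t_k(\lambda)=\operatorname{tr}\big(A_kB_k(\lambda)A_k^\top\big).
$$

During the first pass, the sampled discrepancy principle (sDP), sampled unbiased predictive risk estimator (sUPRE) and sampled generalized cross validation (sGCV) choose $\lambda_k$ to minimize, respectively,

$$
|R_k(\lambda)-\gamma\sigma^2\ell|,\qquad R_k(\lambda)+2\sigma^2t_k(\lambda),\qquad\frac{R_k(\lambda)}{(\ell-t_k(\lambda))^2}. \tag{5}
$$

Here $\sigma>0$ and $\gamma>1$ are given; see [8, 9]. We take the minimization over a search interval $[\lambda_-,\lambda_+]$. The theorems of this section are proved in Appendix B.

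**Unstable selections.** Each criterion in (5) inspects only the residual of the newest block. For $r\ge2$, an unstable mode can grow without appearing in that residual.

**Theorem 3.1.** *Let $r\ge2$ and $\lambda_+/\lambda_->\kappa_{r-1}$, and fix one of the methods in (5). There are $c,C>0$ and $g>1$ with the following property. For every $M\ge r+1$ there is a problem with $L=I$, $M$ blocks of four rows and data $\|b_k\|\le C$, on which one pass with the selected parameters gives*

$$
\|A_kx_k-b_k\|\le C\quad(1\le k\le M),\qquad\|x_M\|\ge cg^M .
$$

For $r=2$, any search interval with $\lambda_+>4\lambda_-$ suffices. On the same problem, every Tikhonov solution with a parameter in this interval has norm at most $C\sqrt M/(2\sqrt{\lambda_-})$. This is a worst-case statement: the data are chosen deterministically, and the dimension and entries of the forward model depend on $M$.

**Safeguarded updates.** Fix $1\le\rho<\rho_r$. Let $\hat\lambda_k>0$ be the value proposed at iteration $k$ by any method, and let $m_k=\max_{i\le k}\lambda_i$. Set $\lambda_1=\hat\lambda_1$ and, for $k\ge2$,

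$$
\lambda_k=\begin{cases}\hat\lambda_k,&\text{if }\rho\lambda_{k-1}\ge m_{k-1},\\ \min\{\hat\lambda_k,\rho\lambda_{k-1}\},&\text{otherwise.}\end{cases} \tag{6}
$$

This rule accepts every decrease and leaves every nondecreasing sequence unchanged. It only slows the recovery after a drop.

**Theorem 3.2.** *Let $r\ge1$ and let the parameters be given by (6). Then, for all problems, all proposals and all $k\ge1$,*

$$
\|Lx_k(\hat\lambda_k)\|\le\|Lx_k\|\le\frac{\sqrt{m_k}}{\lambda_k}\,\frac{\|b_{1:k}\|}{\sqrt{2(1-\sqrt\rho\,c_r)}} .
$$

*If all proposals lie in $[\lambda_-,\lambda_+]$, then so do all $\lambda_k$.*

Thus one may report the reconstruction for the proposed parameter, provided that the iteration continues from the safeguarded one. The constant $\rho_r$ cannot be increased, since for $\rho>\rho_r$ rule (6) accepts the unstable sequences of Theorem 2.3(i).

## 4. Conclusions

In this work we determined how much the regularization parameter of `slimTik` may vary before exponential noise amplification becomes possible. Limited memory is stable with a nondecreasing parameter, and bounded updates are stable with full memory, but combining limited memory with free updates requires a restriction. For periodic sequences the exact condition that excludes exponential amplification is $\nu\le1$. It leads to the sharp constants $\rho_r$ and $\kappa_r$ and to a safeguard of negligible cost.

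Our lower bounds concern one long pass with bounded parameters. They do not address many epochs over a fixed data set with $\lambda_k$ growing linearly, and they do not imply that the experiments in [8, 9] were unstable. The safeguard guarantees stability, but we have not analyzed its effect on accuracy. Open questions include the true growth of $\Gamma_k$ when $\nu=1$, and whether Theorem 3.1 has an analogue for $r=1$.

## Appendix A. Proofs for Section 2

The substitution $x\mapsto(L^\top L)^{1/2}x$, $A_k\mapsto A_k(L^\top L)^{-1/2}$ turns any problem into one with $L=I$. It preserves $\|Lx_k\|$, $\Gamma_k$, $R_k$ and $t_k$. We may therefore assume $L=I$ in upper bounds and use any $L$ in constructions.

We also use the following identity. If $v_{-1}=0$ and $w_s=\sqrt{\mu_s}\,v_s$, then

$$
Q(v):=\sum_{s=0}^r\mu_sv_s(v_s-v_{s-1})=w^\top\big(I-J(\mu_0,\dots,\mu_r)\big)w. \tag{7}
$$

**Proof of Theorem 2.1.** Let $u_k=\lambda_kx_k$ and $\mu_k=\omega_k\lambda_k$, so that $u_0=0$. For $1\le i\le K$, set

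$$
v_i^{i-1}=b_i,\qquad v_i^k=A_ix_k\quad(i\le k\le K),\qquad v_i^k=0\quad(k>K).
$$

For $k\le K$, equation (1) reads

$$
u_k-u_{k-1}=-\sum_{i=\max(1,k-r)}^kA_i^\top(v_i^k-v_i^{k-1}).
$$

Take the inner product with $\omega_ku_k$, use $\langle u_k,u_k-u_{k-1}\rangle\ge\frac12(\|u_k\|^2-\|u_{k-1}\|^2)$, and sum over $k\le K$. Since the weights are nonincreasing, we obtain

$$
\tfrac12\omega_K\|u_K\|^2\le-\sum_{i=1}^K\ \sum_{k=i}^{i+r}\mu_k\langle v_i^k,v_i^k-v_i^{k-1}\rangle .
$$

Apply (7) to each of the $\ell$ coordinates. The inner sum is at least

$$
(1-\nu)\sum_{k=i}^{i+r}\mu_k\|v_i^k\|^2-\mu_i\langle v_i^i,b_i\rangle\ \ge\ -\frac{\mu_i\|b_i\|^2}{4(1-\nu)},
$$

where the last step completes the square in $v_i^i$. Summing over $i$ proves the theorem. ∎

The deterministic lower bounds use one construction. Each block has a large row and a moderate row. The large rows force the iterate to visit the coordinate axes in turn, and the moderate rows determine how its length changes.

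**Lemma A.1.** *Let $r\ge1$. Let $\lambda_i>0$ and $w_i=(w_i(0),\dots,w_i(r))\ge0$ be $P$-periodic in $i\ge1$. For $k>r$ and $\delta\ge0$ define*

$$
f_k(\delta)=\frac{1+\sqrt{\lambda_k/\lambda_{k-1}}\,\sum_{s=1}^rw_{k-s}(s)\,w_{k-s}(s-1)}{1+\delta+\sum_{s=0}^rw_{k-s}(s)^2}.
$$

*Let $g>0$, and suppose that the product of $f_k(0)$ over one period exceeds $g^P$. Then there are $c>0$ and an eventually periodic sequence of blocks of size $2\times(r+2)$ such that, with $L=I$, we have $\Gamma_k\ge cg^k$ for all $k\ge1$.*

**Proof.** Let $n=r+2$, and read the indices of coordinates and of the unit vectors $e_j$ modulo $n$. Fix $\delta>0$ such that the product of $f_k(\delta)$ over one period still exceeds $g^P$. Set $G=\mathbf 1\mathbf 1^\top+\delta I$ and $L=G^{1/2}$. For a large number $N$, define

$$
A_i=\begin{bmatrix}Ne_{i-1}^\top\\a_i^\top\end{bmatrix},\qquad a_i=\sum_{s=0}^r\sqrt{\lambda_{i+s}}\,w_i(s)\,e_{i+s}. \tag{8}
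$$

For $k>r$, the large rows of blocks $k-r,\dots,k$ involve every coordinate except the $k$-th. Put

$$
\Pi_k=I-e_ke_k^\top,\qquad S_k=\lambda_kG+\sum_{i=k-r}^ka_ia_i^\top,\qquad S_k'=\lambda_{k-1}G+\sum_{i=k-r}^{k-1}a_ia_i^\top .
$$

Then (1) gives $x_k=T_kx_{k-1}+B_kA_k^\top b_k$, where

$$
(N^2\Pi_k+S_k)\,T_k=N^2(\Pi_k-e_{k-1}e_{k-1}^\top)+S_k'. \tag{9}
$$

Divide every row of (9) except the $k$-th by $N^2$, and let $N\to\infty$. The matrix multiplying $T_k$ tends to $\Pi_k+e_ke_k^\top S_k$, which is invertible because $(S_k)_{kk}>0$. The right side tends to $\Pi_k-e_{k-1}e_{k-1}^\top+e_ke_k^\top S_k'$. Hence $T_k$ has a limit $T_k^\infty$, and

$$
T_k^\infty e_{k-1}=\frac{(S_k')_{k,k-1}}{(S_k)_{kk}}\,e_k=\frac{\lambda_{k-1}}{\lambda_k}f_k(\delta)\,e_k. \tag{10}
$$

The matrices $T_k$ have period $nP$. Let $k_0=n+r$ and $\Phi=T_{k_0+nP}\cdots T_{k_0+1}$. By (10), the limit of $\Phi$ has the eigenvector $e_{k_0}$ with an eigenvalue greater than $g^{nP}$. By continuity, we can fix $N$ such that the spectral radius of $\Phi$ exceeds $g^{nP}$.

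It remains to make the data excite this mode. Replace the first $n$ blocks by the rows $e_j^\top L$, $j=1,\dots,n$, each padded with a zero row. This does not change $T_k$ for $k>k_0$. In the variable $Lx$ the first $n$ iterations are diagonal, so $X_n$ has rank $n$.

For $k\ge2$, both matrices in parentheses in (1) are positive definite. Thus the step matrix $T_k$ is invertible, and $X_k=[T_kX_{k-1},\ B_kA_k^\top]$. It follows that $X_{k_0}$ has rank $n$ and that

$$
\Gamma_k\ge c'\,\|T_k\cdots T_{k_0+1}\|\qquad(k>k_0)
$$

for some $c'>0$. The product is $\Phi^j$, with $j=\lfloor(k-k_0)/(nP)\rfloor$, multiplied by one of finitely many invertible matrices. Since $\|\Phi^j\|\ge g^{jnP}$ and $\Gamma_k>0$ for all $k$, the bound follows. Finally, transform to $L=I$. ∎

**Proof of Theorem 2.2.** For (i), use (3) with $g=1$ if $\nu<1$, and with $g=1+1/k$ if $\nu=1$.

For (ii), choose $i$ such that $J=J(\lambda_i,\dots,\lambda_{i+r})$ has the eigenvalue $\nu$. By the Perron–Frobenius theorem there is a corresponding unit eigenvector $w\ge0$. Choose a period $P\ge r+1$ of the sequence. Let $w_j=\varepsilon w$ for $j\equiv i\pmod P$, and let $w_j=0$ otherwise. The product of $f_k(0)$ over one period is

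$$
1+\varepsilon^2(w^\top Jw-w^\top w)+O(\varepsilon^4). \tag{11}
$$

Since $w^\top Jw-w^\top w=\nu-1>0$, this exceeds one for small $\varepsilon$. Lemma A.1 then applies with some $g>1$. ∎

**Proof of Theorem 2.3.** (i) The upper bounds follow from (2) and (3). Lemma A.1 with constant parameters and $w_i=0$ shows that the supremum is at least one.

For the other lower bound, let $y\ge0$ be the leading unit eigenvector of $J(1,\dots,1)$, so that $\sum_{s=1}^ry_sy_{s-1}=c_r$. Take $\lambda_k=\rho^{\,k\bmod P}$ and $w_i=hy$ for all $i$, where $h>0$. At $P-1$ steps of each period,

$$
f_k(0)=\frac{1+h^2\sqrt\rho\,c_r}{1+h^2},
$$

and at the remaining step $f_k(0)\ge1/(1+h^2)$. Apply Lemma A.1, let $P\to\infty$, and then let $h\to\infty$. This shows that the supremum is at least $\sqrt\rho\,c_r$.

(ii) The matrices $J$ depend only on ratios, so consider $\mu_0,\dots,\mu_r\in[1,\kappa]$. By (7) and the Perron–Frobenius theorem, it suffices to determine the sign of $Q(v)$ for nonzero $v\ge0$.

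Set $v_{-1}=v_{r+1}=0$ and $\Delta_s=v_s-v_{s-1}$ for $0\le s\le r+1$. Let $\mathcal I=\{s:\Delta_s>0\}$ have $p\ge1$ elements, and let $q=r+1-p\ge0$. The complement of $\mathcal I$ has $q+1$ elements. Define

$$
U=\sum_{s\in\mathcal I}\Delta_s,\qquad V=\sum_{s\in\mathcal I}(v_s^2-v_{s-1}^2).
$$

The same sums over the complement equal $-U$ and $-V$.

If $U_s=\sum_{t\in\mathcal I,\,t\le s}\Delta_t$, then $v_s\le U_s$. Hence $v_s^2-v_{s-1}^2=\Delta_s(v_s+v_{s-1})\le U_s^2-U_{s-1}^2$ for $s\in\mathcal I$, and so $V\le U^2$.

The term $2v_s\Delta_s=v_s^2-v_{s-1}^2+\Delta_s^2$ is nonnegative on $\mathcal I$, nonpositive off $\mathcal I$, and zero for $s=r+1$. Using $\mu_s\ge1$ on $\mathcal I$, $\mu_s\le\kappa$ off $\mathcal I$, and the Cauchy–Schwarz inequality, we get

$$
2Q(v)\ge V+\frac{U^2}p+\kappa\Big(-V+\frac{U^2}{q+1}\Big)\ge U^2\Big(1+\frac1p-\frac{\kappa q}{q+1}\Big). \tag{12}
$$

The last factor is positive if $q=0$. If $q\ge1$, it has the sign of

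$$
\Big(1+\frac1p\Big)\Big(1+\frac1q\Big)-\kappa=1+\frac{r+2}{pq}-\kappa,
$$

whose minimum over $p+q=r+1$ is $\kappa_r-\kappa$.

If $\kappa\le\kappa_r$, it follows that $\nu\{\lambda_k\}\le1$ for every sequence in the interval. If $\kappa<\kappa_r$, compactness of $[1,\kappa]^{r+1}$ gives a uniform bound $\nu\{\lambda_k\}\le\nu_0<1$. The upper bounds now follow from (3), with $g=1+1/k$ and $g=1$, respectively.

If $\kappa>\kappa_r$, choose the minimizing $p$ and $q$. Let $\mu_s=1$ for $s<p$ and $\mu_s=\kappa$ for $s\ge p$. Let $v$ increase linearly from $v_{-1}=0$ to $v_{p-1}=1$, and then decrease linearly to $v_{r+1}=0$. Equality holds throughout (12), so $Q(v)<0$. The periodic repetition of $\lambda_-\mu_0,\dots,\lambda_-\mu_r$ therefore has $\nu>1$, and Theorem 2.2(ii) applies. ∎

**Proof of Theorem 2.4.** Let $\lambda_k=\alpha$ when $r+1$ divides $k$, and let $\lambda_k=\beta>\alpha$ otherwise. Take $b_1=e_1$ and all other data zero. Then $\Gamma_k\ge\|x_k\|\ge\|z_k\|/(\beta+r\ell)$, because $\|H_i\|\le\ell$.

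In (4) we have $z_1\ne0$ and $Z_k^{-1}=I+H_{k-r}(B_k^{-1}-H_{k-r})^{-1}$. Therefore

$$
\|Z_k-I\|\le\ell/\lambda_k,\qquad\|Z_k^{-1}-I\|\le\ell/\lambda_k. \tag{13}
$$

It thus suffices to show that $\zeta_j=z_{j(r+1)}$ grows exponentially.

For $j\ge2$ write $\zeta_j=F_jE_j\zeta_{j-1}$, where $F_j=Z_{j(r+1)}$ and $E_j$ is the product of the preceding $r$ matrices $Z_k$. By (13), $\|E_j-I\|\le\eta:=(1+\ell/\beta)^r-1$, and so

$$
\|\zeta_j\|\ge\big(1-\eta(1+\ell/\alpha)^2\big)\,\|F_j\zeta_{j-1}\|.
$$

The matrix $F_j$ depends only on the $j$-th group of $r+1$ blocks, whereas $\zeta_{j-1}$ depends only on earlier groups. By rotational invariance, the bounded variables $\log(\|F_j\zeta_{j-1}\|/\|\zeta_{j-1}\|)$ are independent and identically distributed. Their mean is $h(\alpha)=\mathbb E\log\|F_1z\|$, where $z$ is any fixed unit vector. If $h(\alpha)>0$, then the theorem follows from the strong law of large numbers by taking $\beta$ large. We show that $h(\alpha)>0$ for large $\ell$ and small $\alpha$.

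Let $W$ stack $A_2,\dots,A_{r+1}$. For large $\ell$ we have $n>(r+1)\ell$, so the rows of $A_1$ and $W$ are almost surely linearly independent. As $\alpha\to0$, the vector $F_1z$ tends to $z^0=z-A_1^\top y_1$, where $(y_1,y_2)$ minimizes $\|z-A_1^\top y_1-W^\top y_2\|$.

Let $z_\perp$ be the projection of $z$ onto the null space of $A_1$. Then $\|F_1z\|\ge\|z_\perp\|$ for every $\alpha$. Moreover, $\|z_\perp\|^2$ has the distribution $\mathrm{Beta}(\frac{n-\ell}2,\frac\ell2)$, whose logarithm is integrable. Fatou's lemma gives

$$
\liminf_{\alpha\to0}h(\alpha)\ge\mathbb E\log\|z^0\|.
$$

The vector $z^0$ does not depend on the lengths of the rows, so we may take $W$ to be standard Gaussian. Condition on $A_1$, and use orthonormal coordinates adapted to its row space and null space. In these coordinates $W=[W_1,\ W_2]$, with independent Gaussian blocks having $\ell$ and $n-\ell$ columns. The least squares problem gives

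$$
y_2=(W_2W_2^\top)^{-1}W_2z_\perp,\qquad z^0=(W_1^\top y_2,\ z_\perp).
$$

Write $W_2=S^{1/2}O$. Here $S=W_2W_2^\top$ is a standard Wishart matrix of order $r\ell$ with $n-\ell$ degrees of freedom. The matrix $O$ is independent of $S$ and uniformly distributed among matrices with orthonormal rows.

If $S$ is standard Wishart of order $a$ with $a'\ge a$ degrees of freedom and $\theta$ is an independent unit vector, then $1/(\theta^\top S^{-1}\theta)$ is $\chi^2_{a'-a+1}$ [7, Theorem 3.2.12]. Also, $\|W_1^\top y_2\|^2/\|y_2\|^2$ is $\chi^2_\ell$. Consequently,

$$
\|z^0\|^2=\|z_\perp\|^2\Big(1+D\,\frac{\chi^2_\ell}{\chi^2_{n-(r+1)\ell+1}}\Big),\qquad D=\frac{\|Oz_\perp\|^2}{\|z_\perp\|^2}\sim\mathrm{Beta}\Big(\frac{r\ell}2,\frac{n-(r+1)\ell}2\Big).
$$

Let $\ell\to\infty$. With $\psi$ the digamma function,

$$
\mathbb E\log\|z_\perp\|^2=\psi\big(\tfrac{n-\ell}2\big)-\psi\big(\tfrac n2\big)\longrightarrow\log(1-1/d).
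$$

The second factor in $\|z^0\|^2$ is at least one, and it converges in probability to $1+r/((d-1)(d-r-1))$. A second application of Fatou's lemma gives

$$
\liminf_{\ell\to\infty}\mathbb E\log\|z^0\|^2\ge\log\Big(1+\frac{2r+1-d}{d(d-r-1)}\Big)>0 .
$$

This completes the proof. ∎

## Appendix B. Proofs for Section 3

**Proof of Theorem 3.1.** The problem has two uncoupled parts. The first contains the unstable mode, and the second determines which parameters are selected.

*The unstable part.* Apply the last step in the proof of Theorem 2.3 with memory $r-1$. It gives $\mu_1,\dots,\mu_r\in\{\lambda_-,\lambda_+\}$ such that $J(\mu_1,\dots,\mu_r)$ has an eigenvalue above one, with a nonnegative eigenvector $(w(1),\dots,w(r))$. Set $w(0)=0$, $\mu_0=\lambda_-$ and $\lambda_k^*=\mu_{k\bmod(r+1)}$.

Let $w_i=\varepsilon w$ for $i=2(r+1),3(r+1),\dots$, and let $w_i=0$ otherwise. Define $f_k(\delta)$ using $\{\lambda_k^*\}$. By (11), we can fix $\varepsilon,\delta>0$, $c'>0$ and $g>1$, all independent of $M$, such that

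$$
\prod_{k=r+2}^Mf_k(\delta)\ge c'g^M. \tag{14}
$$

On $r+2$ unknowns, use the penalty matrix $G=\mathbf 1\mathbf 1^\top+\delta I$ and the two rows (8), with $\lambda^*$ in place of $\lambda$ and with zero data. Make one exception: replace $a_{r+1}=0$ by $e_{r+1}$, and give this row the datum $1$. Since $w(0)=0$,

$$
a_k^\top e_k=0\qquad\text{for }k\ne r+1. \tag{15}
$$

The exceptional row does not affect (10) for $k>r+1$, because its $k$-th coordinate is zero for $r+2\le k\le2r+1$. We write $y_k$ for the part of the iterate in these $r+2$ unknowns.

*The selecting part.* For each $k\le M$, add one unknown with penalty weight one. The third row of block $k$ has the entry $\sqrt{\lambda_k^*}$ at this unknown, zeros elsewhere, and the datum $\beta$. The fourth row is zero and has the datum $\sqrt2\sigma$. With $s=\lambda/(\lambda+\lambda_k^*)$, these two rows contribute $s^2\beta^2+2\sigma^2$ to $R_k(\lambda)$ and $1-s$ to $t_k(\lambda)$. We take $\beta^2=2\sigma^2$ for sUPRE and sGCV, and $\beta^2=4(4\gamma-2)\sigma^2$ for sDP.

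*The limit $N\to\infty$.* Fix $M$, and consider any sequence $N\to\infty$ with any choice of minimizers in (5). After passing to a subsequence, the selected value $\lambda_{r+1}$ converges to some $\lambda'\in[\lambda_-,\lambda_+]$. All limits below are uniform in the trial value $\lambda\in[\lambda_-,\lambda_+]$.

Let $\Pi$ be a coordinate projector, and let $S$ range over a compact set of positive definite matrices. The block inverse formula gives

$$
N^2\Pi(N^2\Pi+S)^{-1}\Pi\to\Pi,\qquad(N^2\Pi_k+S)^{-1}\to e_ke_k^\top/S_{kk}.
$$

Together with (15) and the fact that $a_k=0$ for $k\le r$, this shows that the first two rows contribute $1+o(1)$ to $t_k(\lambda)$ for every $k\ne r+1$.

For $k\le r$ we have $y_k(\lambda)=0$. At $k=r+1$ we have $y_k(\lambda)\to e_k/(\lambda(1+\delta)+1)$. Hence

$$
\lambda_{r+1}y_{r+1}\to\xi e_{r+1},\qquad\xi=\frac{\lambda'}{\lambda'(1+\delta)+1}\ge\xi_0:=\frac{\lambda_-}{\lambda_-(1+\delta)+1}.
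$$

We claim that, for $r+2\le k\le M$,

$$
\lambda_k\to\lambda_k^*,\qquad\lambda_ky_k\to\xi\prod_{j=r+2}^kf_j(\delta)\,e_k. \tag{16}
$$

Suppose inductively that $\lambda_{k-1}$ converges and that $y_{k-1}$ converges to a multiple of $e_{k-1}$. By the limit of (9), the trial iterate $y_k(\lambda)$ converges to a multiple of $e_k$. Therefore $a_k^\top y_k(\lambda)\to0$ by (15).

Row $k-1$ of (9) contains $N^2$ only on its left side. Thus $e_{k-1}^\top y_k(\lambda)=O(N^{-2})$, and the residual of the large row is $O(N^{-1})$. It follows that

$$
R_k(\lambda)\to s^2\beta^2+2\sigma^2,\qquad t_k(\lambda)\to2-s.
$$

Since $\ell=4$, the three criteria (5) converge, respectively, to

$$
\beta^2\,\big|s^2-\tfrac14\big|,\qquad2\sigma^2(s^2-s+3),\qquad2\sigma^2\,\frac{s^2+1}{(s+2)^2}.
$$

Each has the unique minimizer $s=\frac12$ in $(0,1)$, which corresponds to $\lambda=\lambda_k^*$. Uniform convergence gives $\lambda_k\to\lambda_k^*$, and (10) gives the second part of (16).

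Now $\|G^{1/2}e_M\|\ge1$, so (14) and (16) imply

$$
\liminf_{N\to\infty}\|Lx_M\|\ge\frac{\xi_0c'}{\lambda_+}\,g^M.
$$

At $k=r+1$, the residual of the large row is again $O(N^{-1})$, and that of the second row has a limit of modulus at most one. Hence $\limsup R_k(\lambda_k)\le\beta^2+2\sigma^2+1$ for every $k\le M$. The same constant bounds $\|b_k\|^2$.

These bounds do not depend on the subsequence or on the choice of minimizers. The theorem therefore holds for all sufficiently large $N$, with $c=\xi_0c'/(2\lambda_+)$ and $C^2=\beta^2+2\sigma^2+2$, after transforming to $L=I$. ∎

**Proof of Theorem 3.2.** Let $\omega_k=1/m_k$, which is nonincreasing, and let $\mu_k=\lambda_k/m_k\le1$. In the first case of (6), $\rho\mu_{k-1}\ge1\ge\mu_k$. In the second case, $\mu_k\le\rho\lambda_{k-1}/m_{k-1}=\rho\mu_{k-1}$. By (2), $\nu\{\mu_k\}\le\sqrt\rho\,c_r<1$. Theorem 2.1 and $\mu_i\le1$ now give the second inequality.

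For the first inequality take $L=I$. By (1), $x_k(\lambda)$ is $(\lambda I+\sum_{i=k-r}^kH_i)^{-1}$ applied to a vector that does not depend on $\lambda$. Its norm is therefore nonincreasing in $\lambda$, and $\hat\lambda_k\ge\lambda_k$. The final assertion follows by induction from $\rho\ge1$. ∎

## References

[1] A A Ali, J B Hoagg, M Mossberg, and D S Bernstein. On the stability and convergence of a sliding-window variable-regularization recursive-least-squares algorithm. *International Journal of Adaptive Control and Signal Processing*, 30(5):715–735, 2016.

[2] J Chung, M Chung, J T Slagel, and L Tenorio. Sampled limited memory methods for massive linear inverse problems. *Inverse Problems*, 36(5):054001, 2020. arXiv:1912.07962.

[3] M Freedman and G Zames. Logarithmic variation criteria for the stability of systems with time-varying gains. *SIAM Journal on Control*, 6(3):487–507, 1968.

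[4] B Hassibi, A H Sayed, and T Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44(2):267–280, 1996.

[5] B Lai and D S Bernstein. Generalized forgetting recursive least squares: Stability and robustness guarantees. arXiv:2308.04259, 2023.

[6] B Lai, D Panagou, and D S Bernstein. Recursive least squares with fading regularization for finite-time convergence without persistent excitation. arXiv:2501.04566, 2025.

[7] R J Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, New York, 1982.

[8] E Newman, J Chung, M Chung, and L Ruthotto. slimTrain: A stochastic approximation method for training separable deep neural networks. *SIAM Journal on Scientific Computing*, 44(4):A2322–A2348, 2022. arXiv:2109.14002.

[9] J T Slagel, J Chung, M Chung, D Kozak, and L Tenorio. Sampled Tikhonov regularization for large linear inverse problems. *Inverse Problems*, 35(11):114008, 2019. arXiv:1812.06165.
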